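\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\Fb}{\bar F}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\tb}{\boldsymbol{t}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Stochastic comparisons of the largest claim amounts under non-exchangeable Gaussian dependence, and a Gaussian Urysohn inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider claim amounts $Y_i=I_{p_i}X_i$, where the severities $X_i$ have a Gaussian copula and the Bernoulli variables $I_{p_i}$ are independent of each other and of the severities. We ask whether replacing the marginal distributions of the $X_i$ by their average makes the largest claim stochastically smaller when the copula is not exchangeable. We prove that it does for infinite portfolios with $\inf p_i>0$, locations $s_i$ equidistributed on a sphere, and correlations $\rho+(1-\rho)\ip{s_i}{s_j}$, $0\le\rho<1$. The proof rests on a sharp geometric inequality: among closed convex sets of given Gaussian measure, the centred ball minimizes the mean Gaussian measure of the projections onto lines. Urysohn's inequality and the sharp logarithmic Sobolev inequality on the sphere are limiting cases. Among isotropic polynomial correlation functions that stay below one at distinct points, the case $\rho=0$ is the weakest dependence for which the ordering always holds. For a finite portfolio with a transitive correlation matrix, no correlations $\pm1$ between distinct policies, and a common occurrence probability in $(0,1)$, a sufficiently strong common shock guarantees the ordering if and only if the most correlated pairs form a connected graph.
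\end{abstract}

\section{Introduction}
In the individual risk model, policy $i$ has a non-negative severity $X_i$ with distribution function $F_i$, and a Bernoulli variable $I_{p_i}$ with mean $p_i$ records whether a claim is made. The insurer pays $Y_i=I_{p_i}X_i$, and the largest claim amount is $Y_{n:n}=\max(Y_1,\ldots,Y_n)$. Next to this portfolio, consider a homogeneous one, $(Y_1^*,\ldots,Y_n^*)$, with the same copula and occurrence probabilities, whose severities all have the distribution function $F^*=n^{-1}\sum_iF_i$. When the $p_i$ are equal, the two portfolios have the same net premium and the same expected number of claims above every level. The relation
\begin{equation}\label{hp}
Y^*_{n:n}\le_{\rm st}Y_{n:n}
\end{equation}
therefore expresses the belief that heterogeneity by itself makes a portfolio more dangerous. Background on stochastic orders can be found in Shaked and Shanthikumar \cite{ss}.

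The effect of heterogeneity on aggregate and extreme claims has a long literature; see Karlin and Novikoff \cite{kn}, Frostig \cite{fro}, Denuit and Frostig \cite{df}, Balakrishnan et al.\ \cite{bzz} and Zhang et al.\ \cite{zlc,zcz}. Nadeb, Torabi and Dolati \cite{ntd} took up the largest claim under dependent severities, with natural catastrophes in mind. For two policies with a Schur-concave copula and equal $p_i$, their results give \eqref{hp}. For more policies they require coordinatewise ordered parameters. Later work on dependent extremes includes Torrado and Navarro \cite{tn}, Panja et al.\ \cite{pkhp} and Arab et al.\ \cite{aho}.

The majorization arguments in this literature adjust two policies at a time. In the results known to us, the dependence is accordingly exchangeable, as for Archimedean and Schur-concave copulas, or monotone under transpositions of policies. The dependence caused by a catastrophe is different, since nearby policies are more strongly linked than distant ones. All locations may play the same role, but all pairs of locations do not.

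We study \eqref{hp} in this situation, for Gaussian copulas and independent occurrences. The main result, Theorem \ref{tmain}, establishes it for the limit of $Y_{n:n}$ as $n\to\infty$, when $\inf p_i>0$, the locations $s_i$ are equidistributed on the unit sphere $S$ of $\R^m$, $m\ge2$, and the correlations are $\rho+(1-\rho)\ip{s_i}{s_j}$ with $0\le\rho<1$. The marginals are arbitrary continuous distributions. Behind it is the following inequality, Theorem \ref{tury}: if a closed convex set $K\subset\R^m$ with support function $h_K$ has the same standard Gaussian measure as the centred ball of radius $R$, then
\begin{equation}\label{ury}
\int_S\Phi(h_K)\dd\sigma\ge\Phi(R).
\end{equation}
Here $\Phi$ is the standard normal distribution function and $\sigma$ is the uniform probability on $S$.

We then find the obstruction to \eqref{hp} in other models. For infinite portfolios whose factor loadings are equidistributed on a connected orbit of rotations, the ordering forces a logarithmic Sobolev inequality on the orbit (Theorem \ref{tlsi}). It follows that $\ip{s}{t}$ is the smallest isotropic polynomial correlation function, below one at distinct points, under which the ordering always holds (Theorem \ref{tsharp}). For finite portfolios with equal $p_i$ and no perfectly correlated pair, the obstruction is a hypercontractive inequality on the graph of the most correlated pairs (Theorem \ref{thyp}). If also $p_i<1$ and the correlation matrix is transitive, a strong enough common shock guarantees \eqref{hp} exactly when this graph is connected (Theorem \ref{tfin}).

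To our knowledge \eqref{ury} is new. The log-concavity of Gaussian measure (Pr\'ekopa \cite{pre}) gives the weaker bound $\int h_K\dd\sigma\ge R$. This corresponds to averaging the normal scores $\Phi^{-1}(F_i)$, which lowers the expected number of large claims. A Urysohn inequality in spherical space is due to Gao et al.\ \cite{ghs}. Our plan, to symmetrize an extremal set and study a differential equation, follows that of Chambers \cite{cha} for log-convex densities; see also Artstein-Avidan et al.\ \cite{afw} for another uncentred Gaussian extremal problem. Uniqueness for related curvature equations was proved by Chen et al.\ \cite{chlz} in the plane and by Ivaki and Milman \cite{im} for bodies with centroid at the origin. No centring is available for \eqref{ury}, and translates of the ball give equality to second order. On the probabilistic side, the closest results are the inequalities of Mossel and Neeman \cite{mn} and Neeman \cite{nee}, which bound the mean of a Gaussian copula evaluated at functions of correlated Gaussian vectors. There the marginal levels are random, whereas here they are prescribed.

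Section \ref{sec2} sets up the model and collects four lemmas. Section \ref{sec3} contains the theorems, their proofs and examples.

\section{Basic definitions and preliminary lemmas}\label{sec2}
We write $\varphi=\Phi'$ and $\Pb=1-\Phi$, with $\Phi(-\infty)=0$ and $\Phi(\infty)=1$. The standard Gaussian measure is $\gamma$ and the closed unit ball is $B$. The words increasing and decreasing are used in the weak sense. We write $X\le_{\rm st}Y$ if $\PP(X>x)\le\PP(Y>x)$ for every real $x$.

\begin{definition}
Let $Z_1,Z_2,\ldots$ be a finite or infinite sequence of jointly Gaussian standard normal variables, and let $F_i$ and $F^*$ be continuous distribution functions on $[0,\infty)$. Let the $I_{p_i}$ be independent Bernoulli variables with means $p_i>0$, independent of the $Z_i$. The heterogeneous and homogeneous portfolios are
\[
Y_i=I_{p_i}F_i^{-1}(\Phi(Z_i)),\qquad Y_i^*=I_{p_i}(F^*)^{-1}(\Phi(Z_i)).
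\]
For an infinite portfolio, $Y_\infty=\lim_nY_{n:n}\in[0,\infty]$, and $Y^*_\infty$ is defined likewise.
\end{definition}

Thus, for $x\ge0$, we have $Y_i>x$ exactly when $I_{p_i}=1$ and $\Phi(Z_i)>F_i(x)$.

\begin{definition}
Fix the law of the $Z_i$ and the numbers $p_i$. The \emph{heterogeneity principle} holds for $n$ policies if $Y^*_{n:n}\le_{\rm st}Y_{n:n}$ whenever $F^*\ge n^{-1}\sum_{i\le n}F_i$. It holds for an infinite portfolio if $Y^*_\infty\le_{\rm st}Y_\infty$ whenever
\begin{equation}\label{avg}
F^*(x)\ge\liminf_{n\to\infty}\frac1n\sum_{i=1}^nF_i(x)\quad\text{for all }x.
\end{equation}
\end{definition}

\begin{definition}
A sequence in a compact Riemannian manifold is \emph{equidistributed} if its empirical measures converge weakly to the normalized volume. A correlation matrix $\Sigma$ is \emph{transitive} if any index can be sent to any other by a permutation $\pi$ with $\Sigma_{\pi(i)\pi(j)}=\Sigma_{ij}$ for all $i,j$. The \emph{neighbour graph} of $\Sigma$ joins $i\ne j$ when $\Sigma_{ij}$ equals the largest off-diagonal entry.
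\end{definition}

The transmuted-G (TG) model, one of those used in \cite{ntd}, has survival functions $\Fb(x;\la)=\Fb(x)(1-\la F(x))$, $-1\le\la\le1$. We always take the baseline $F$ continuous, with $F(x)<1$ for all $x$. In this model, averaging the parameters is the same as averaging the distributions.

For convex geometry we follow Schneider \cite{sch}. The support function of $K\subset\R^m$ is $h_K(s)=\sup_{y\in K}\ip ys$. For $g:S\to[-\infty,\infty]$ put
\[
[g]=\{y\in\R^m:\ip ys\le g(s)\text{ for all }s\in S\}.
\]
This set is closed and convex, and $h_{[g]}\le g$.

\begin{lemma}[Isoperimetric inequalities; see Ledoux \cite{led}, Chapter 2]\label{liso}
\leavevmode
\begin{itemize}
\item[{\rm (i)}] The closed geodesic $\alpha$-neighbourhood of a non-empty closed set $A\subset S$ has at least the measure of the closed $\alpha$-neighbourhood of a cap of measure $\sigma(A)$.
\item[{\rm (ii)}] For closed $A\subset\R^m$ and $\ep>0$, $\gamma(A+\ep B)\ge\Phi(\Phi^{-1}(\gamma(A))+\ep)$.
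\end{itemize}
\end{lemma}

\begin{lemma}[Huang et al.\ \cite{hxz}; Kryvonos and Langharst \cite{kl}, Section 2]\label{lvar}
Let $K\subset\R^m$ be compact and convex, with non-empty interior and outer unit normal $\nu$. For continuous $f:S\to\R$,
\[
\frac{\rm d}{{\rm d}\ep}\gamma([h_K+\ep f])\Big|_{\ep=0}=(2\pi)^{-m/2}\int_{\partial K}f(\nu(y))e^{-|y|^2/2}\dd\mathcal H^{m-1}(y).
\]
\end{lemma}

The formula is proved in \cite{kl} for any continuous density, with the origin interior to $K$. Translating both $K$ and the density removes the condition on the origin.

\begin{lemma}[See Ledford and Tawn \cite{lt}]\label{ltail}
Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $r\in(-1,1)$. There is $c_r>0$ such that, as $\ep\to0$, locally uniformly in $q_1,q_2>0$,
\[
\PP\big(\Pb(Z_1)<\ep q_1,\ \Pb(Z_2)<\ep q_2\big)\sim c_r\,(\ep^2q_1q_2)^{1/(1+r)}\,|\log\ep|^{-r/(1+r)}.
\]
\end{lemma}

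The last lemma will allow us to add a common shock to the severities. Its proof uses the cut criterion of Karlin and Novikoff \cite{kn}.

\begin{lemma}\label{lshock}
Let $0\le\rho<1$, let $G_0$ be standard normal, and put $T_z(h)=\Phi\big((h-\sqrt\rho\,z)/\sqrt{1-\rho}\big)$. Let $\mu$ be a probability measure on $[-\infty,\infty]$ with $\int\Phi\dd\mu=\Phi(R)$. For every continuous convex $\Psi$ on $[0,1]$,
\[
\EE\,\Psi\Big(\int T_{G_0}\dd\mu\Big)\le\EE\,\Psi(T_{G_0}(R)).
\]
\end{lemma}
\begin{proof}
If $R=\pm\infty$, then $\mu$ is a point mass, so let $R$ be finite. The functions $a(z)=\int T_z\dd\mu$ and $a^*(z)=T_z(R)$ are decreasing with values in $(0,1)$, and $\EE a(G_0)=\EE a^*(G_0)=\Phi(R)$. Put $\theta=\sqrt{\rho/(1-\rho)}$. The function $J=\varphi\circ\Phi^{-1}$ is concave, so
\[
-a'(z)=\theta\int J(T_z)\dd\mu\le\theta J(a(z)).
\]
Hence $\Phi^{-1}(a)-\Phi^{-1}(a^*)$ is increasing. As the means agree, there is $z_0$ with $a\le a^*$ to its left and $a\ge a^*$ to its right. With $\Psi'$ the right derivative,
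\[
\Psi(a)-\Psi(a^*)\le\Psi'(a)(a-a^*)\le\Psi'(a(z_0))(a-a^*).
\]
Taking expectations gives the result.
\end{proof}

\section{Main results}\label{sec3}
We treat infinite portfolios first and finite portfolios afterwards. For a non-empty closed convex set $K\subset\R^m$, define
\[
W(K)=\int_S\Phi(h_K)\dd\sigma .
\]
The projection of $K$ onto the line spanned by $s$ has end points $-h_K(-s)$ and $h_K(s)$. So $2W(K)-1$ is the mean Gaussian measure of the projections of $K$ onto lines. The first theorem identifies its minimizer.

\begin{theorem}\label{tury}
Let $m\ge2$ and $0<R<\infty$. Every closed convex set $K\subset\R^m$ with $\gamma(K)\ge\gamma(RB)$ satisfies $W(K)\ge\Phi(R)$. Equality holds only for $K=RB$.
\end{theorem}
\begin{proof}
Put $\beta=\gamma(RB)$. We minimize $W$ over the closed convex sets of Gaussian measure at least $\beta$. It is enough to show that a minimizer exists and that every minimizer has a constant support function.

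\emph{Step 1: existence.} The members of a minimizing sequence $K_j$ all meet a fixed ball. Along a subsequence, the convex $1$-Lipschitz functions ${\rm dist}(\cdot,K_j)$ therefore converge locally uniformly. The zero set $K$ of the limit is closed and convex. We have $\limsup 1_{K_j}\le1_K$ and $h_K\le\liminf h_{K_j}$. By Fatou's lemma, $K$ is a minimizer.

\emph{Step 2: every minimizer $K$ is bounded.} Suppose not. The set $A$ of unit vectors in the recession cone of $K$ is then compact and non-empty. The continuous function $g(s)=\max_{e\in A}\ip es$ equals $1$ on $A$ and is at most $0$ wherever $h_K$ is finite. Such points exist, since $W(K)\le\Phi(R)<1$. As $S$ is connected, the open set $U=\{0<g<1/2\}$ is non-empty, and $h_K=\infty$ on $U$.

Let $K_L=K\cap LB$. For large $L$ we have $h_{K_L}\le3L/4$ on $U$. Otherwise there would be $y_j\in K$ and $s_j\in U$ with $|y_j|\to\infty$ and $\ip{y_j/|y_j|}{s_j}>3/4$, which is impossible because the limit points of $y_j/|y_j|$ lie in $A$. Hence
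\[
W(K_L)\le W(K)-\sigma(U)\Pb(3L/4).
\]
Also $\gamma(K_L)\ge\beta-(1-\gamma(LB))$. By Lemma \ref{liso}(ii), $\gamma(K_L+\ep_LB)\ge\beta$ for some $\ep_L=O(1-\gamma(LB))=o(\Pb(3L/4))$. Then $W(K_L+\ep_LB)\le W(K_L)+\ep_L<W(K)$ for large $L$, a contradiction.

\emph{Step 3: symmetrization.} Let $K$ be a minimizer and fix a pole $e\in S$. Let $h$ be the rearrangement of $h_K$ as an increasing function of the angle $t\in[0,\pi]$ from $e$. It is continuous, because $h_K$ is continuous and $S$ is connected. We claim that $\gamma([h])\ge\gamma(K)$.

Take $r>0$ such that $A_r=\{\omega\in S:r\omega\in K\}$ has positive measure, and let $A'_r$ be the closed cap about $-e$ of the same measure. For $\alpha\in[0,\pi]$, we have $h_K\ge r\cos\alpha$ on the $\alpha$-neighbourhood of $A_r$. The set $\{h\ge r\cos\alpha\}$ is a closed cap about $-e$, so by Lemma \ref{liso}(i) it contains the $\alpha$-neighbourhood of $A'_r$. Given $\omega\in A'_r$ and $s\in S$, take $\alpha$ to be their distance. This gives $\ip{r\omega}s\le h(s)$. Thus $rA'_r\subset[h]$, and the claim follows by integration in polar coordinates.

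Since $h_{[h]}\le h$ and $\int\Phi(h)\dd\sigma=W(K)$, the set $[h]$ is also a minimizer and its support function is $h$. If $h$ is constant, so is $h_K$. We may therefore assume that $K$ is a body of revolution whose support function $h=h(t)$ is increasing on $[0,\pi]$.

\emph{Step 4: the Euler--Lagrange equation.} Suppose that the derivative in Lemma \ref{lvar} is positive for some $f$. Then $\gamma([h+\ep f])\ge\beta$ for small $\ep>0$, and so
\[
\int\Phi(h+\ep f)\dd\sigma\ge W([h+\ep f])\ge\int\Phi(h)\dd\sigma.
\]
Hence $\int f\varphi(h)\dd\sigma\ge0$. The two positive linear functionals of $f$ are thus proportional: for some $c_0>0$ and all continuous $f$,
\begin{equation}\label{el}
\int_{\partial K}f(\nu(y))e^{-|y|^2/2}\dd\mathcal H^{m-1}(y)=c_0\int_Sfe^{-h^2/2}\dd\sigma .
\end{equation}

A plane through the axis cuts $K$ in a planar convex body. Its support function is the even extension of $h(t)$, and its length measure is the distribution $h''+h$. A segment in its boundary would generate a part of $\partial K$ with positive area and a $\sigma$-null set of normals, contrary to \eqref{el}. So $h$ is continuously differentiable, and $v=h'$ satisfies
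\[
v\ge0\ \text{ on }[0,\pi],\qquad v(0)=v(\pi)=0.
\]
The boundary point with normal angle $t$ has squared norm $h^2+v^2$, and its distance from the axis is $b=h\sin t+v\cos t$. We have $b>0$ on $(0,\pi)$. Otherwise a whole cap of normals would belong to a single boundary point on the axis, again contrary to \eqref{el}.

For functions of $t$ alone, \eqref{el} now says that, for some $c>0$,
\[
b^{m-2}(h''+h)=c\,e^{v^2/2}\sin^{m-2}t
\]
as measures on $(0,\pi)$. It follows that $h''$ is continuous there, and then that $h$ is smooth there. Put
\[
r_1=v'+h,\qquad r_2=\frac b{\sin t}=h+v\cot t .
\]
Both are positive, and
\begin{equation}\label{ode}
r_1r_2^{m-2}=c\,e^{v^2/2}.
\end{equation}
Since $b'=r_1\cos t$, we have $(b^{m-1})'=(m-1)c\,e^{v^2/2}\sin^{m-2}t\cos t$. Also $b(0)=b(\pi)=0$. Integrating from either end shows that $r_2$, and hence $r_1$, tends to $c^{1/(m-1)}$ at $0$ and at $\pi$. Integrating over the whole interval gives
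\begin{equation}\label{close}
\int_0^{\pi/2}\Big(e^{v(t)^2/2}-e^{v(\pi-t)^2/2}\Big)\sin^{m-2}t\,\cos t\dd t=0 .
\end{equation}

\emph{Step 5: $h$ is constant.} Let $D=r_1-r_2=v'-v\cot t$. Then $r_2'=D\cot t$, $r_1'=D'+D\cot t$ and $vv'=vD+v^2\cot t$. Taking the logarithmic derivative of \eqref{ode} and multiplying by $r_1$, we get
\[
D'+\Big(\cot t+(m-2)\frac{r_1}{r_2}\cot t-r_1v\Big)D=r_1v^2\cot t .
\]
The bracket is the logarithmic derivative of $w=b^{m-2}e^{-(h^2+v^2)/2}\sin t$, which is positive and bounded on $(0,\pi)$. Therefore
\begin{equation}\label{key}
(wD)'=w\,r_1v^2\cot t .
\end{equation}
So $wD$ increases on $(0,\pi/2)$, decreases on $(\pi/2,\pi)$, and tends to $0$ at both ends. Hence $D\ge0$.

Suppose that $v$ is not identically zero. Then \eqref{key} also gives $D(\pi/2)>0$. Since $(v/\sin t)'=D/\sin t$, we obtain
\[
0\le v(t)<v(\pi-t)\quad\text{for }0<t<\pi/2 .
\]
This contradicts \eqref{close}. So $v=0$ and $h$ is constant.
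\end{proof}

Applying the theorem to $\ep K$, for a convex body $K$, and letting $\ep\to0$ gives Urysohn's inequality $\int h_K\dd\sigma\ge({\rm vol}\,K/{\rm vol}\,B)^{1/m}$. For portfolios we need another form. Let $G$ be standard normal in $\R^m$, and put $\Psi_m(u)=\PP(|G|\le\Phi^{-1}(u))$. Since $h_{[g]}\le g$, every Borel function $g:S\to[-\infty,\infty]$ satisfies
\begin{equation}\label{func}
\gamma([g])\le\Psi_m\Big(\int_S\Phi(g)\dd\sigma\Big),
\end{equation}
the cases $\gamma([g])\in\{0,1\}$ being trivial. The function $\Psi_m$ is convex, because its derivative is a positive multiple of $\max(\Phi^{-1}(u),0)^{m-1}$.

The next theorem compares the largest claims of a heterogeneous and a homogeneous portfolio whose dependence decreases with distance.

\begin{theorem}\label{tmain}
Let $m\ge2$ and $0\le\rho<1$. Consider an infinite portfolio such that
\begin{itemize}
\item[{\rm (i)}] the locations $s_1,s_2,\ldots$ are equidistributed on the unit sphere $S$ of $\R^m$;
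\item[{\rm (ii)}] ${\rm Corr}(Z_i,Z_j)=\rho+(1-\rho)\ip{s_i}{s_j}$;
\item[{\rm (iii)}] $\inf_ip_i>0$.
\end{itemize}
Then the heterogeneity principle holds. More precisely, \eqref{avg} implies, for all $x\ge0$,
\begin{equation}\label{bound}
\PP(Y_\infty>x)\ge\PP\Big(\sqrt\rho\,G_0+\sqrt{1-\rho}\,|G|>\Phi^{-1}(F^*(x))\Big)\ge\PP(Y^*_\infty>x),
\end{equation}
where $G_0$ and $G$ are independent and standard normal in $\R$ and $\R^m$.
\end{theorem}
\begin{proof}
We may take $Z_i=Z(s_i)$, where $Z(s)=\sqrt\rho\,G_0+\sqrt{1-\rho}\,\ip sG$. The second inequality in \eqref{bound} follows from $\ip{s_i}G\le|G|$. For the first, fix $x$ and define
\[
u_k(s)=\inf_{i\ge k}\{F_i(x)+k|s-s_i|\},\qquad s\in S.
\]
These functions are continuous, take values in $[0,1]$, and increase with $k$ to a limit $u$. Since $u_k(s_i)\le F_i(x)$ for $i\ge k$, condition (i) and \eqref{avg} give $\int u_k\dd\sigma\le F^*(x)$. Hence $\int u\dd\sigma=\Phi(R)$ for some $R\le\Phi^{-1}(F^*(x))$.

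Condition on $Z$. If $\Phi(Z(s_i))>F_i(x)$ for infinitely many $i$, then by (iii) one of these policies almost surely makes a claim. So, almost surely on $\{Y_\infty\le x\}$, we have $\Phi(Z(s_i))\le F_i(x)$ for all large $i$. As $\Phi(Z(\cdot))$ is Lipschitz, this implies $\Phi(Z(\cdot))\le u_k\le u$ on $S$ for large $k$.

Put $h=\Phi^{-1}(u)$. We condition on $G_0$ and apply \eqref{func}, and then apply Lemma \ref{lshock} with $\mu$ the law of $h$ under $\sigma$:
\begin{align*}
\PP(Y_\infty\le x)\le\PP(Z\le h\text{ on }S)&\le\EE\,\Psi_m\Big(\int_ST_{G_0}(h)\dd\sigma\Big)\\
&\le\EE\,\Psi_m(T_{G_0}(R))=\PP\big(\sqrt\rho\,G_0+\sqrt{1-\rho}\,|G|\le R\big).
\end{align*}
This proves the first inequality.
\end{proof}

The parametric families of \cite{ntd} are covered as a special case.

\begin{theorem}\label{tpar}
Under conditions {\rm (i)--(iii)} of Theorem \ref{tmain}, let $F_i=F(\cdot;\la_i)$ and $F^*=F(\cdot;\la^*)$, where $\Fb(x;\la)$ is continuous, decreasing and convex in $\la$ on an interval. Then
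\[
\la^*\ge\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\la_i\ \Longrightarrow\ Y^*_\infty\le_{\rm st}Y_\infty .
\]
This applies to the scale model $\Fb(\la x)$ with a decreasing baseline density, to the proportional hazard rate model $\Fb(x)^\la$, and to the TG model.
\end{theorem}
\begin{proof}
By Jensen's inequality, $n^{-1}\sum_iF(x;\la_i)\le F(x;n^{-1}\sum_i\la_i)$. Monotonicity and continuity in $\la$ then give \eqref{avg}.
\end{proof}

For proportional hazard rates, $\Phi^{-1}(F(x;\la))$ is concave in $\la$, so averaging the parameters is within reach of log-concavity alone. This is not so for the TG model, which we use in the examples.

\begin{example}
Let the policies be equidistributed on a circle, with correlation equal to the cosine of their angular distance, and let $\inf p_i>0$. Take TG severities with baseline $\Fb(x)=e^{-x/3}$ and any parameters whose averages tend to $0$. Here $m=2$ and $\rho=0$, so \eqref{bound} gives
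\[
\PP(Y_\infty>x)\ge\exp\Big(-\tfrac12\big[\Phi^{-1}(1-e^{-x/3})\big]^2\Big),\qquad x\ge3\log2 .
\]
At $x=3\log1000$ the bound is about $0.0084$. The homogeneous portfolio attains it.
\end{example}

We now turn to other Gaussian factor models in which all locations play the same role. The next theorem finds the term that decides the comparison at high levels.

\begin{theorem}\label{tlsi}
Let $M$ be the orbit of a unit vector of $\R^N$ under a compact connected group of rotations, with dimension $d\ge1$, the induced metric, and normalized volume $\sigma_M$. Let $Z_i=\ip{a_i}G$, where $G$ is standard normal in $\R^N$ and the $a_i$ are equidistributed on $M$, and let $\inf p_i>0$. Take TG severities with parameters $\la_i=\la(a_i)$ and $\la^*=\int\la\dd\sigma_M$, where $\la:M\to(-1,1)$ is smooth. Put $q=(1-\la)/(1-\la^*)$ and $R=\Phi^{-1}(F(x;\la^*))$. Then, as $x\to\infty$,
\begin{equation}\label{exp}
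\frac{\PP(Y_\infty>x)}{\PP(Y^*_\infty>x)}=1+\frac1{R^2}\int_M\Big(\frac{|\nabla q|^2}{2q}-d\,q\log q\Big)\dd\sigma_M+o(R^{-2}).
\end{equation}
In particular, the heterogeneity principle implies that every smooth $q>0$ with mean $1$ satisfies
\begin{equation}\label{lsi}
\int_Mq\log q\dd\sigma_M\le\frac1{2d}\int_M\frac{|\nabla q|^2}q\dd\sigma_M .
\end{equation}
\end{theorem}
\begin{proof}
We use the tube method; see Adler and Taylor \cite{at}. The function $q_x=(1-\la F(x))/(1-\la^*F(x))$ has mean $1$ and tends to $q$ in $C^2(M)$. Define $h$ on $M$ by $\Pb(h)=q_x\Pb(R)$. The function $-\log\Pb(z)$ has derivative $z+O(1/z)$ as $z\to\infty$, and a bounded second derivative. Hence
\begin{equation}\label{hexp}
h=R-R^{-1}\log q_x+O(R^{-3})\quad\text{in }C^2(M).
\end{equation}
Every non-empty open subset of $M$ contains $a_i$ for infinitely many $i$, and $\inf p_i>0$. So $\PP(Y_\infty>x)=\gamma(\mathcal E)$, where $\mathcal E$ is the set of $y$ with $\max_{s\in M}(\ip ys-h(s))>0$.

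If $y\in\mathcal E$ and the maximum is attained at $s$, then
\begin{equation}\label{tube}
y=zs+\nabla h(s)+\zeta,\qquad z>h(s),\quad\zeta\perp s,\quad\zeta\perp T_sM .
\end{equation}
Conversely, every such $y$ lies in $\mathcal E$. The map $(s,z,\zeta)\mapsto y$ has Jacobian $|\det(zI+\nabla^2h-A_\zeta)|$, where the shape operator $A_\zeta$ is linear in $\zeta$. For $y$ as in \eqref{tube} and $t\in M$, the identity $\ip s{t-s}=-|t-s|^2/2$ and Taylor's formula give
\[
\ip y{t-s}-h(t)+h(s)\le\big(-z/2+C|\zeta|+C/R\big)|t-s|^2,
\]
with $C$ independent of $x$. Thus, for a small constant $c>0$ and large $R$, the point $s$ is the unique maximizer whenever $|\zeta|\le cR$. On this region the map is injective, and the determinant is positive if $c$ is small enough. In the change of variables formula, the region $|\zeta|>cR$ contributes $O(\Pb(R)e^{-c'R^2})$ for some $c'>0$. Up to an error of that size,
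\[
\gamma(\mathcal E)=\frac{{\rm vol}\,M}{(2\pi)^{d/2}}\int_Me^{-|\nabla h|^2/2}\int_{h}^\infty\EE\det(zI+\nabla^2h-A_\zeta)\,\varphi(z)\dd z\dd\sigma_M ,
\]
where $\zeta$ is standard normal in its subspace.

The expected determinant equals $z^d\big(1+z^{-1}\Delta h+c_Mz^{-2}+O(R^{-3})\big)$. Here $c_M$ is the mean of the second elementary symmetric function of the eigenvalues of $A_\zeta$. It does not depend on $s$, since $M$ is an orbit. Using \eqref{hexp} and $\int_h^\infty z^k\varphi(z)\dd z=h^k\Pb(h)(1+kh^{-2}+O(h^{-4}))$, we find that $\gamma(\mathcal E)$ is $(2\pi)^{-d/2}({\rm vol}\,M)R^d\Pb(R)$ times
\[
1+\frac1{R^2}\int_Mq_x\Big(d+c_M-d\log q_x-\Delta\log q_x-\tfrac12|\nabla\log q_x|^2\Big)\dd\sigma_M+O(R^{-3}).
\]
Integration by parts gives $-\int q_x\Delta\log q_x\dd\sigma_M=\int|\nabla q_x|^2/q_x\dd\sigma_M$. Dividing by the same expression with $q_x=1$ yields \eqref{exp}.

The TG model is linear in $\la$, so \eqref{avg} holds with equality. Every smooth $q>0$ with mean $1$ arises from $\la=1-q/\max q$. This proves \eqref{lsi}.
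\end{proof}

For $M=S$, inequality \eqref{lsi} is the sharp logarithmic Sobolev inequality on the sphere, due to Mueller and Weissler \cite{mw}. It is therefore a limiting case of Theorem \ref{tmain}. As the next theorem shows, the dependence in that theorem cannot be weakened within a natural class.

\begin{theorem}\label{tsharp}
Let $r$ be a polynomial such that $r(\ip st)$ is a correlation function on $S$ and $r(\tau)<1$ for $-1\le\tau<1$. Assume conditions {\rm (i)} and {\rm (iii)} of Theorem \ref{tmain}, and let ${\rm Corr}(Z_i,Z_j)=r(\ip{s_i}{s_j})$. If the heterogeneity principle holds, then $r'(1)\le1$, and $r(\tau)\ge\tau$ for all $\tau\in[-1,1]$.
\end{theorem}
\begin{proof}
The kernel has finite rank. So $r(\ip st)=\ip{\iota(s)}{\iota(t)}$ for a smooth injective map $\iota$ from $S$ into the unit sphere of some $\R^N$, whose image spans $\R^N$. Rotations of $S$ induce rotations of $\R^N$, and $M=\iota(S)$ is an orbit of dimension $d=m-1$. The map $\iota$ multiplies lengths of curves by $\sqrt{r'(1)}$. Hence the Laplacian of $M$ has an eigenfunction $f$ with eigenvalue $-d/r'(1)$. Inserting $q=1+\ep f$ in \eqref{lsi} and letting $\ep\to0$ gives $r'(1)\le1$. Thus $\iota$ does not increase angular distances, that is, $\arccos r(\tau)\le\arccos\tau$.
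\end{proof}

The next example shows that positive dependence is not enough.

\begin{example}
Let $r(\tau)=((1+\tau)/2)^3$. All correlations are non-negative and decrease with distance, but $r'(1)=3/2$. Take TG severities with $\la_i=\ep\ip{s_i}e$, for a unit vector $e$ and a small $\ep>0$, and $\la^*=0$. By \eqref{exp}, $\PP(Y_\infty>x)<\PP(Y^*_\infty>x)$ for all large $x$. At high levels the heterogeneous portfolio is the safer one.
\end{example}

For finite portfolios, a graph takes the place of the manifold.

\begin{theorem}\label{thyp}
Consider $n\ge2$ policies with $p_i=p\in(0,1]$ and correlations $r_{ij}\in(-1,1)$ for $i\ne j$. Let $r=\max_{i\ne j}r_{ij}$, and let $E$ be the edge set of the neighbour graph. Take TG severities with $\la_i\in(-1,1)$ and $\la^*=n^{-1}\sum_i\la_i$, and put $q_i=(1-\la_i)/(1-\la^*)$. If the inequality
\begin{equation}\label{hyp}
\frac1{|E|}\sum_{\{i,j\}\in E}(q_iq_j)^{1/(1+r)}\le1
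\end{equation}
holds strictly, then $\PP(Y_{n:n}>x)>\PP(Y^*_{n:n}>x)$ for all large $x$. If it fails, then $\PP(Y_{n:n}>x)<\PP(Y^*_{n:n}>x)$ for all large $x$. In particular, the heterogeneity principle implies \eqref{hyp} for all non-negative $q_1,\ldots,q_n$ with mean $1$.
\end{theorem}
\begin{proof}
Put $\ep=\Fb(x;\la^*)$. Then $\Fb(x;\la_i)/\ep\to q_i$ as $x\to\infty$, and $\sum_i\Fb(x;\la_i)=n\ep$. Apply the inclusion--exclusion formula to both portfolios. The terms involving one policy cancel.

A sum of three distinct $Z_i$ has variance at most $3+6r<\frac92(1+r)$. By the normal tail bound, three given severities all exceed $x$ with probability $O(\ep^\alpha)$ for some $\alpha>2/(1+r)$. By Lemma \ref{ltail}, the same is true of two severities not joined by an edge. That lemma also evaluates the remaining terms:
\[
\PP(Y_{n:n}>x)-\PP(Y^*_{n:n}>x)=\frac{p^2c_r\,\ep^{2/(1+r)}}{|\log\ep|^{r/(1+r)}}\Big(|E|-\sum_{\{i,j\}\in E}(q_iq_j)^{1/(1+r)}+o(1)\Big).
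\]
Every positive vector with mean $1$ arises from $\la_i=1-q_i/\max_jq_j$, and non-negative vectors follow by continuity.
\end{proof}

For a regular graph with transition matrix $A$, \eqref{hyp} is the hypercontractive inequality $\ip f{Af}\le\|f\|_{1+r}^2$, $f\ge0$, for the uniform probability on the vertices. It can fail with only four policies.

\begin{example}
Take two regions with two policies each and equal $p_i$. Let the correlation be $r$ within a region and $r'$ between regions, where $0\le r'<r<1$. Let $(\la_1,\la_2)=(-0.5,-0.5)$ in the first region and $(\la_3,\la_4)=(0.5,0.5)$ in the second. The left side of \eqref{hyp} is $(1.5^{2/(1+r)}+0.5^{2/(1+r)})/2>1$. Hence \eqref{hp} fails, however close $r'$ is to $r$.
\end{example}

The last theorem determines when a common shock restores the ordering at all levels.

\begin{theorem}\label{tfin}
Let $\Sigma$ be a transitive $n\times n$ correlation matrix, $n\ge2$, with $|\Sigma_{ij}|<1$ for $i\ne j$, and let $p_i=p\in(0,1)$. For $0\le\rho<1$, let the correlations of the $Z_i$ be $r_{ij}=\rho+(1-\rho)\Sigma_{ij}$.
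\begin{itemize}
\item[{\rm (i)}] If the neighbour graph of $\Sigma$ is disconnected, the heterogeneity principle fails for every $\rho$.
\item[{\rm (ii)}] If it is connected, there is $\rho_c=\rho_c(\Sigma,p)\in[0,1)$ such that the heterogeneity principle holds if and only if $\rho\ge\rho_c$.
\end{itemize}
\end{theorem}
\begin{proof}
The neighbour graph is regular and does not depend on $\rho$. If it has a component with $k<n$ vertices, take $q_i=n/k$ on that component and $q_i=0$ elsewhere. The left side of \eqref{hyp} is then $(n/k)^{(1-r)/(1+r)}>1$. This proves (i).

For (ii), define, for $\ub\in[0,1]^n$ with mean $\bar u$,
\[
H(\ub)=\PP\big(\Phi(Z_i)\le u_i\text{ for all $i$ with }I_{p_i}=1\big).
\]
The function $H$ is increasing, and $\PP(Y_{n:n}\le x)=H(F_1(x),\ldots,F_n(x))$ for $x\ge0$. So the principle is equivalent to
\begin{equation}\label{diag}
H(\ub)\le H(\bar u,\ldots,\bar u)\quad\text{for all }\ub .
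\end{equation}

\emph{Step 1: derivatives and monotonicity in $\rho$.} For $k\ne i$, let $\tau_{ik}=(1-r_{ik}^2)^{1/2}$ and $\eta_{ik}=(1-r_{ik})/\tau_{ik}>0$. The variables $\xi_{ik}=(Z_k-r_{ik}Z_i)/\tau_{ik}$ are standard normal and jointly independent of $Z_i$. Put
\[
Q_i(\tb)=\PP\big(\xi_{ik}\le t_k\text{ for all $k\ne i$ with }I_{p_k}=1\big),\qquad\kappa=(1-p)^{n-2}.
\]
These functions have two properties.
\begin{itemize}
\item[(a)] Raising one coordinate from $t_k$ to $t_k'$ raises $Q_i$ by $\Phi(t'_k)-\Phi(t_k)$ times a factor in $[\kappa p,p]$.
\item[(b)] With $\etab_i=(\eta_{ik})_{k\ne i}$, the value $Q_i(z\etab_i)$ does not depend on $i$, for any real $z$.
\end{itemize}
The lower bound in (a) comes from the event that $k$ is the only policy other than $i$ with a claim. Property (b) follows from transitivity.

For $\ub\in(0,1)^n$ and $h_i=\Phi^{-1}(u_i)$, conditioning on $Z_i$ gives
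\begin{equation}\label{der}
\frac{\partial H}{\partial u_i}=p\,Q_i(\tb_i),\qquad\tb_i=(t_{ik})_{k\ne i},\quad t_{ik}=\eta_{ik}h_i+\frac{h_k-h_i}{\tau_{ik}} .
\end{equation}
These derivatives are continuous. In particular, $\Psi(u)=H(u,\ldots,u)$ has an increasing derivative and is convex, as in Chernozhukov et al.\ \cite{cck}.

A model with a larger $\rho$ is obtained by adding a further common shock. If \eqref{diag} holds before this addition, then conditioning on the shock and applying Lemma \ref{lshock} to $\Psi$ shows that it holds afterwards. Also, $H$ is continuous in $\rho$. It remains to prove \eqref{diag} when $\ep=\sqrt{1-\rho}$ is small.

From now on $\ep\le1/2$, and all constants depend only on $\Sigma$ and $p$. The $r_{ik}$ are positive, and the $\tau_{ik}$ and $\eta_{ik}$ lie between two positive multiples of $\ep$. The smallest value $\eta$ of the $\eta_{ik}$ is taken on the edges of the neighbour graph. Fix $\bar u\in(0,1)$, and let $\ub$ maximize $H$ among the vectors with this mean. We show that $\ub$ is constant.

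\emph{Step 2: $\ub$ is an interior point.} Suppose that some coordinate equals $1$, and that $l\ge1$ coordinates are less than $1$. Raising one of the latter by a small $\theta$ increases $H$ by at least $p\theta(1-p)^{l-1}$. Then lower a coordinate from $1$ to $1-\theta$. As the correlations are positive, this decreases $H$ by $p\theta((1-p)^l+o(1))$. The net gain is positive, a contradiction.

Similarly, suppose that $l\ge1$ coordinates vanish. Lowering a positive coordinate by $\theta$ costs at most $p\theta(1-p)^l$, and then raising a zero coordinate to $\theta$ gains $p\theta((1-p)^{l-1}+o(1))$. Hence $\ub\in(0,1)^n$, and \eqref{der} gives a third property:
\begin{itemize}
\item[(c)] $Q_i(\tb_i)$ does not depend on $i$.
\end{itemize}

\emph{Step 3: a first bound.} Put $\delta=\max_ih_i-\min_ih_i$ and $L=\max_i|h_i|$. We claim that
\begin{equation}\label{first}
\delta\le C_0\,\ep(1+\ep L)
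\end{equation}
for some constant $C_0$. Fix $T$ with $2n\Pb(T)<p(1-p)^n$. If $\delta>0$, the values $h_i$ have a gap of length at least $\delta/n$. Let $l$ of them lie below it, and take $i$ above and $j$ below the gap. If $C_0$ is large and \eqref{first} fails, then $t_{ik}\le-T$ for all $k$ below the gap and $t_{jk}\ge T$ for all $k$ above it. Hence
\[
Q_i(\tb_i)\le(1-p)^l+n\Pb(T)<(1-p)^{l-1}-n\Pb(T)\le Q_j(\tb_j),
\]
contrary to (c).

\emph{Step 4: comparison along an edge.} Choose $L_0\ge1$ so that $\ep L>L_0$ implies $(\eta L/2)^2>n/\kappa$. If $\ep L>L_0$ and $\ep$ is small, \eqref{first} gives $\delta\le L/2$, so all the $h_i$ have the same sign. The rest of the proof uses only (a), (b), (c) and \eqref{first}. These are preserved when $h_i$ is replaced by $-h_i$ and $Q_i(\tb)$ by $1-Q_i(-\tb)$. With $a=\min_ih_i$, we may thus assume that
\[
\text{either}\quad\ep L\le L_0,\qquad\text{or}\quad\eta a>\sqrt{n/\kappa}.
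\]

Put $y_{ik}=t_{ik}-\eta_{ik}a$ and $e_i=\max(0,\max_ky_{ik})$. If $h_j=a$, then $y_{jk}\ge0$ for all $k$. By (b) and (c), $Q_i(\tb_i)\ge Q_i(a\etab_i)$ for every $i$. Changing one coordinate at a time and using (a), we find that each edge $\{i,l\}$ with $y_{il}<0$ satisfies
\begin{equation}\label{edge}
\kappa\big[\Phi(\eta a)-\Phi(\eta a+y_{il})\big]\le\sum_{k:\,y_{ik}>0}\big[\Phi(\eta_{ik}a+y_{ik})-\Phi(\eta_{ik}a)\big].
\end{equation}
We deduce that, for some constant $C_1$,
\begin{equation}\label{har}
-y_{il}\le C_1e_i\quad\text{for every edge }\{i,l\}.
\end{equation}
If $\ep L\le L_0$, then by \eqref{first} all arguments of $\Phi$ in \eqref{edge} lie in a fixed bounded interval, and \eqref{har} follows. Otherwise put $A=\eta a$. Since $\eta_{ik}a\ge A>0$ and $\Pb(A)\le\varphi(A)/A$, \eqref{edge} gives
\[
\kappa\,\varphi(A)\min(-y_{il},A)\le n\,\varphi(A)\min(e_i,1/A).
\]
As $A^2>n/\kappa$, the minimum on the left is less than $A$, and \eqref{har} follows again.

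\emph{Step 5: propagation.} Let $d_i=\max_jh_j-h_i\ge0$. Then $y_{ik}=\eta_{ik}(h_i-a)+(d_i-d_k)/\tau_{ik}$, so
\[
y_{ik}\le C_2(\ep\delta+d_i/\ep)-d_k/\tau_{ik},\qquad e_i\le C_2(\ep\delta+d_i/\ep).
\]
With \eqref{har}, this gives $d_l\le C_3(\ep^2\delta+d_i)$ for every edge $\{i,l\}$. The graph is connected, so a path with fewer than $n$ edges leads from a vertex with $d_i=0$ to one with $d_l=\delta$. Iterating along it gives $\delta\le C_4\ep^2\delta$. For small $\ep$, independently of $\bar u$, we conclude that $\delta=0$. This proves \eqref{diag}.
\end{proof}

The critical strength of the shock can be large, as the final example shows.

\begin{example}
Place $n\ge5$ policies at equal distances on a circle, with $p_i=p\in(0,1)$. Let $\Sigma_{ij}=\theta^{k}$, where $0<\theta<1$ and $k$ is the circular distance between $i$ and $j$. The neighbour graph is a cycle, so the principle holds exactly for $\rho\ge\rho_c$, with $\rho_c<1$. Taking $q_j=1+\ep\cos(2\pi j/n)$ in \eqref{hyp} and letting $\ep\to0$ gives
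\[
\rho_c+(1-\rho_c)\theta\ge\cos(2\pi/n).
\]
For $n=100$, adjacent policies must have correlation above $0.998$. The right side is the correlation they would have in the limiting model of Theorem \ref{tmain}, with $m=2$ and $\rho=0$.
\end{example}

\section*{Conclusion}
Without exchangeability, the effect of heterogeneity on the largest claim depends on the strength and the geometry of the dependence. For the infinite spherical portfolios of Theorem \ref{tmain}, averaging the marginals never increases the largest claim in the usual stochastic order, and this follows from a sharp Gaussian form of Urysohn's inequality. For the finite transitive portfolios of Theorem \ref{tfin}, a common shock can secure the same conclusion exactly when the neighbour graph is connected. We have proved only the necessity of \eqref{lsi} and \eqref{hyp} for the heterogeneity principle. The converse of Theorem \ref{tsharp} and the exact value of $\rho_c$ remain open.

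\end{document}
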